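# Finite Escape, up to a Tolerance, of the Differential Riccati Equation with Polynomial Coefficients: Polynomial Time for Control, NP-Complete for Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the complexity of deciding whether a time-varying matrix differential Riccati equation (DRE) blows up on a given interval. The coefficients are polynomials in time with rational data, and the question is asked up to a prescribed tolerance in the coefficients. The dimension is part of the input. The horizon, the stiffness and the inverse tolerance may be exponential in the input length.

When the quadratic coefficient is positive semidefinite, as in optimal control, the problem is solvable in deterministic polynomial time. Up to the same tolerance, the escape times can also be counted and individually located, although there may be exponentially many. No controllability, conditioning or eigenvalue separation is assumed. When the quadratic coefficient may be indefinite, as in differential games, the resulting promise problem is NP-complete. It is hard already for constant coefficients and one scalar input per player.

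The continued solution and the max-plus kernel can also be evaluated in polynomial time, past any number of singularities, provided the final time stays nonsingular within the tolerance.

## 1 Introduction

A solution of the DRE can escape to infinity in finite time. Whether it does decides if a linear-quadratic problem is well posed, and if a given level of disturbance attenuation can be attained.

The classical methods for the DRE are compared by Kenney and Leipnik [11]. Max-plus fundamental solutions go back to Fleming and McEneaney [7]. For constant coefficients, McEneaney [16] combined such a solution with interval doubling, so that the number of steps is logarithmic in the horizon. Conjugate points can be counted during doubling by the method of Wittrick and Williams [20]. Deshpande [6] extended the max-plus fundamental solution to time-varying coefficients. He recommended it for stiff problems and long horizons, and conjectured that it can be carried through singularities. His construction, however, assumes a particular solution without escape, and that solution must be found by integration. Methods for the gain of a time-varying system [5] and for the Maslov index [3] also integrate along the interval. General complexity bounds for such integration grow with the length of the trajectory [18], which can be exponential in the input length or worse.

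This paper asks how hard it is to find out whether the solution exists, and where it fails to. For polynomial coefficients, and up to a tolerance, the answer depends on the sign of the quadratic coefficient. In the semidefinite case, where the evolution is max-plus linear, escapes can be detected, counted and located in polynomial time. One opposing scalar input makes detection NP-complete. Both upper bounds come from one result: the *signed* number of escapes, which is the Maslov index, can be computed up to the tolerance in polynomial time for any signs.

As consequences we obtain two polynomial-time algorithms with ordinary error bounds, again for polynomial coefficients. One gives the finite-horizon gain of a system with a known bound on its transition matrix. The other gives the $j$-th eigenvalue of a matrix Schrödinger operator, with $j$ written in binary.

The closest numerical methods are the frequency-independent solvers of Aubry and Bremer [1] and Hu and Bremer [9]. They assume distinct eigenvalues between turning points, and [9] reports a loss of accuracy as the dimension grows. They do not address escape or give a bit complexity bound. Like them, we use a cyclic vector (compare Katz [10]) and Levin's idea [13] of selecting slowly varying solutions by polynomial approximation. We apply that idea to invariants in the sense of Lewis and Riesenfeld [14]. Integration from the vertices of a complex rhombus is a classical device of asymptotic analysis [12, 19].

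Two further steps drive the proof. A two-point maximum principle, combined with a singular value decomposition, produces well-conditioned invariants at a cost polynomial in the dimension. Harmonic conjugation then recovers the index from absolute values of determinants, so no winding is followed in time.

## 2 Optimal control problem

Let $t$ denote the time to go, and let a prime denote transposition. We consider the $n\times n$ DRE

$$\dot P=A(t)'P+PA(t)+C(t)+P\Sigma(t)P,\qquad P(0)=P_0,\qquad 0\le t\le T. \tag{1}$$

If $\Sigma=\sigma\sigma'$, then as long as the solution exists, $\frac12x'P(t)x$ is the supremum of

$$\tfrac12\xi(0)'P_0\xi(0)+\tfrac12\int_0^t\big(\xi'C\xi-|w|^2\big)\,ds$$

subject to $-\dot\xi=A\xi+\sigma w$ and $\xi(t)=x$. An indefinite $\Sigma=\sigma_1\sigma_1'-\sigma_2\sigma_2'$ corresponds to a zero-sum game. We make the following assumption.

> **(A)** The entries of $A,C,\Sigma$ are polynomials with rational coefficients, all of which are listed in binary. The matrices $C,\Sigma,P_0$ are symmetric, and $P_0$ and $T>0$ are rational.

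Other numerical inputs are also rational and written in binary, except that an accuracy $2^{-p}$ counts as $p$ bits. "Polynomial time" means deterministic time polynomial in the total input length. The symbol $\mathrm{poly}$ denotes an effective polynomial bound, which may change from line to line.

Let $R_\lambda$ denote (1) with $C,\Sigma$ replaced by $C+\lambda I,\ \Sigma+\lambda I$. Define

$$H=\begin{bmatrix}C&A'\\A&\Sigma\end{bmatrix},\qquad J=\begin{bmatrix}0&-I\\I&0\end{bmatrix},$$

and consider the Hamiltonian system

$$\dot z=J(H(t)+\lambda I)z,\qquad z=(u,v). \tag{2}$$

Let $Z(t,\lambda)$ be its $2n\times n$ solution with blocks $U,V$, where $U(0)=I$ and $V(0)=P_0$. The solution of $R_\lambda$ is $P^\lambda=VU^{-1}$, and it blows up exactly at the first zero of $\det U$. The same formula continues it beyond that zero.

We call $t\in(0,T]$ an *escape time* of $R_\lambda$ if $\det U(t,\lambda)=0$. Its multiplicity is $\dim\ker U(t,\lambda)$. Let $\mathcal N_t(\lambda)$ be the number of escape times in $(0,t]$, with multiplicity. Let $\tau_j(\lambda)$ be the $j$-th escape time, or $T$ if there are fewer than $j$.

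**Theorem 2.1.** *Assume (A) and $\Sigma(t)\succeq0$ on $[0,T]$. The following can be done in polynomial time.*

*(a) Given $\varepsilon>0$, output a true statement from the pair "$R_0$ has no escape time" and "$R_\varepsilon$ has an escape time".*

*(b) Given $a<b$ with $\Sigma(t)+aI\succ0$ on $[0,T]$, compute an integer between $\mathcal N_T(a)$ and $\mathcal N_T(b)$.*

*(c) Given also $j\ge1$ and $\varepsilon>0$, compute $\tau$ with $\tau_j(b)-\varepsilon\le\tau\le\tau_j(a)+\varepsilon$.*

Let ESCAPE be the following promise problem, whose input is the data (A) and a tolerance $\varepsilon>0$.

- The answer is *yes* if $R_0$ has an escape time.
- The answer is *no* if no $R_\lambda$ with $-\varepsilon\le\lambda\le\varepsilon$ has an escape time.

Theorem 2.1(a) solves ESCAPE when $\Sigma\succeq0$. Replacing $P$ by $-P$ covers $\Sigma\preceq0$.

**Theorem 2.2.** *Under (A), ESCAPE is NP-complete as a promise problem. It is NP-hard even for constant coefficients with $C=0$, $P_0\succ0$, and $\Sigma$ of rank two.*

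For the last theorem, suppose that (2) with $\lambda=0$ has a unique solution for all boundary values $u(T)=x$, $u(0)=y$. Define matrices $I_{11},I_{12},I_{22}$ by

$$v(T)=I_{11}x+I_{12}y,\qquad -v(0)=I_{12}'x+I_{22}y.$$

Under the hypotheses of [6], these are the parameters of the max-plus kernel $\frac12x'I_{11}x+x'I_{12}y+\frac12y'I_{22}y$.

**Theorem 2.3.** *Assume (A), and let $\varepsilon>0$ and $p$ be given.*

*(a) If $\det U(T,\lambda)\ne0$ for $-\varepsilon\le\lambda\le\varepsilon$, then $P^0(T)$ can be computed within $2^{-p}$ in polynomial time.*

*(b) If for these $\lambda$ the system (2) has no nonzero solution with $u(0)=u(T)=0$, the same holds for $I_{11},I_{12},I_{22}$.*

**Remark 2.4.** Substituting $v(0)=P_0y$ gives the propagation formula of [6],

$$P^0(T)=I_{11}-I_{12}(P_0+I_{22})^{-1}I_{12}',$$

whenever the inverse exists. So the formula survives escapes inside $(0,T)$ for an elementary reason. Theorem 2.3 shows that they do not prevent its fast evaluation either.

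## 3 The escape index

Put $f_t(\lambda)=\det U(t,\lambda)$. For $t>0$, its zeros form the spectrum of the self-adjoint operator

$$\mathcal D_t=J^{-1}\frac{d}{ds}-H\quad\text{on }L^2(0,t),\qquad v(0)=P_0u(0),\quad u(t)=0.$$

In particular they are real. Hence $f_t(\lambda)$ has a continuous logarithm $F_t(\lambda)$ on $[0,T]\times\{\operatorname{Im}\lambda>0\}$ with $F_0=0$. For real $\lambda$ with $f_t(\lambda)\neq0$, define the *index*

$$\nu_t(\lambda)=-\frac1\pi\operatorname{Im}F_t(\lambda+i0).$$

This integer is locally constant in $(t,\lambda)$. It increases by $k$ when $\lambda$ increases through a zero of order $k$. At the zeros we define it by right continuity in $\lambda$.

The following result is proved in Section 5.

**Theorem 3.1.** *Assume (A), with no sign condition. Given $a<b$, an integer $k$ with $\nu_T(a)\le k\le\nu_T(b)$ can be computed in polynomial time.*

The next lemma is a form of the classical oscillation theorem.

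**Lemma 3.2.** *If $\Sigma+\lambda_*I\succ0$ on $[0,T]$, then $\nu_t(\lambda_*)=\mathcal N_t(\lambda_*)$ for all $t\le T$.*

*Proof.* Both sides vanish at $t=0$ and can change only at escape times. Let $t_*$ be one, of multiplicity $k$. Let the columns of $X$ be a real basis of $\ker U(t_*,\lambda_*)$, and put $Y=V(t_*,\lambda_*)X$. Then $Y$ has rank $k$. Since $U'V=V'U$, we have $Y'U(t_*,\lambda_*)=0$.

Equation (2) gives $\frac{d}{dt}(U'\partial_\lambda V-V'\partial_\lambda U)=Z'Z$. Therefore, at $(t_*,\lambda_*)$,

$$Q_1:=-Y'\dot UX=Y'(\Sigma+\lambda_*I)Y\succ0,\qquad Q_2:=-Y'(\partial_\lambda U)X=\int_0^{t_*}X'Z'ZX\,ds\succ0.$$

By a Schur complement, $f_t(\lambda)$ is locally a nonvanishing factor times

$$\det\big((t-t_*)Q_1+(\lambda-\lambda_*)Q_2+O(|t-t_*|^2+|\lambda-\lambda_*|^2)\big).$$

So $f_t$ has exactly $k$ zeros near $\lambda_*$. They lie at $\lambda_*-(t-t_*)(a_i+o(1))$, where the $a_i>0$ are the eigenvalues of $Q_2^{-1}Q_1$. Thus $t_*$ is an isolated escape time.

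For small fixed $\delta>0$ and $t$ near $t_*$, the index $\nu_t(\lambda_*)$ equals the constant $\nu_t(\lambda_*-\delta)$ plus the number of zeros in $(\lambda_*-\delta,\lambda_*]$. That number is $0$ for $t<t_*$ and $k$ for $t\ge t_*$. ∎

Now rescale time so that $T=1$. This multiplies $H$ and $\lambda$ by $T$. Consider a general complex $m\times m$ boundary value problem

$$\dot z=M(t)z,\qquad B_0z(0)+B_1z(1)=\beta. \tag{3}$$

We call it *$\kappa$-stable* if every piecewise $C^1$ function $z$ satisfies

$$\|z\|_\infty\le\kappa\Big(|B_0z(0)+B_1z(1)|+\|\dot z-Mz\|_{L^1}+\sum|\text{jumps of }z|\Big). \tag{4}$$

**Lemma 3.3.** *Let $M=J(sH+\lambda I)$ with $s,\lambda\in\mathbb C$. Take the boundary operator $(v(0)-P_0u(0),\,u(1))$ or $(u(0),\,u(1))$. Let $\gamma>0$, and suppose that one of the following holds.*

*(i) $\operatorname{Im}\lambda-|\operatorname{Im}s|\,\|H\|_\infty\ge\gamma$.*

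*(ii) $s=1$, and $\lambda$ is at distance at least $\gamma$ from the spectrum of $J^{-1}d/dt-H$ with these boundary conditions.*

*Then (3) is $\kappa$-stable with $\kappa=c(1+\|M\|_\infty)^2(1+|P_0|)(1+1/\gamma)$, for an absolute constant $c$.*

*Proof.* Either boundary condition makes $J^{-1}d/dt$ self-adjoint. So continuous, piecewise $C^1$ functions with zero boundary data satisfy

$$\gamma\|z\|_{L^2}\le\|\dot z-Mz\|_{L^2}.$$

In case (i) this follows by taking the imaginary part of $\langle J^{-1}(\dot z-Mz),z\rangle$. In case (ii) it is the resolvent bound.

For general $z$, let $e$ be the bracket in (4). Let $y(t)$ be the integral of $\dot z-Mz$ over $[0,t]$ plus the jumps there, so that $|y|\le e$. Choose an affine function $y_1=O((1+|P_0|)e)$ such that $z_1=z-y-y_1$ has zero boundary data. Then $z_1$ is continuous, and $\dot z_1-Mz_1=M(y+y_1)-\dot y_1$. The displayed estimate and $\|z_1\|_\infty\le\|z_1\|_{L^1}+\|\dot z_1\|_{L^1}$ give (4). ∎

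Thus moving $\lambda$ off the real axis supplies all the conditioning that we shall need.

## 4 Computing the fundamental solution

In this section $M(t)$ is an $m\times m$ polynomial matrix over $\mathbb Q(i)$, with $m\ge2$ and bit length $L$. Its transition matrix is $\Phi(t,s)$. We use the standard facts that rational linear algebra, isolation of real roots, and approximation of polynomial roots and elementary functions take polynomial time [2, 17].

### 4.1 Bounded invariants

For $q\ge2$ put $\alpha=1/(16q)$ and $\Theta=\{1+ij/q:0\le j\le q\}$. Given $t_0$, $r>0$ and $\theta\in\Theta$, define a rhombus and its two sharp vertices by

$$\mathcal R=\{t_0+r\theta(x+iy):x,y\in\mathbb R,\ |x|+|y|/\alpha\le1\},\qquad t_\pm=t_0\pm r\theta.$$

Lemmas 4.1 and 4.3 below are proved in the appendix.

**Lemma 4.1 (two-point maximum principle).** *Let $\mathcal A(t)$ be a complex $q\times q$ polynomial matrix of degree at most $d$. Suppose $|\mathcal A(t)|\le\Lambda$ for $|t|\le3$, where $\Lambda\ge2$. There is a set $\mathcal Z\subset\mathbb C$ of at most $2q^3(d+1)$ points with the following property. If*

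$$t_0\in[0,1],\qquad \varrho=\min(1,\operatorname{dist}(t_0,\mathcal Z)),\qquad 0<r\le\frac{\varrho}{10^5q^6(d+1)}, \tag{5}$$

*then for some $\theta\in\Theta$, every solution of $\dot y=\mathcal Ay$ satisfies*

$$\max_{\mathcal R}|y|\le(\Lambda/\varrho)^{\mathrm{poly}(q,d)}\big(|y(t_-)|+|y(t_+)|\big).$$

We apply this with $q=m^2$ to the equation of invariants,

$$\dot E=[M,E]=ME-EM. \tag{6}$$

Fix a bound $\Lambda\ge10^4$ for $2|M(t)|$ on $|t|\le3$, with $\log\Lambda\le\mathrm{poly}(L)$.

**Corollary 4.2.** *Under (5), for some $\theta\in\Theta$ there is an orthonormal basis $w_1,\dots,w_m$ such that the solutions of (6) with $E_j(t_-)=w_jw_j^*$ are bounded by $(\Lambda/\varrho)^{\mathrm{poly}(L)}$ on $\mathcal R$.*

*Proof.* Take a singular value decomposition $\Phi(t_+,t_-)=\sum_js_j\hat w_jw_j^*$. Then

$$E_j(t_+)=\Phi(t_+,t_-)\,w_jw_j^*\,\Phi(t_+,t_-)^{-1}=\hat w_j\hat w_j^*.$$

So $E_j$ has norm one at both sharp vertices, however large or small the $s_j$ are. Lemma 4.1 gives the bound. ∎

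The algorithm does not know the $w_j$. The next lemma needs only their existence.

**Lemma 4.3.** *There is a polynomial-time procedure with the following behavior. Its input is an integer $R\ge1$ and Hermitian $m\times m$ matrices $X_1,\dots,X_b$ over $\mathbb Q(i)$, of norm at most one. It either fails or returns a rational vector $x$, with $|x|_1\le1$, such that the $m$ eigenvalues of $\sum x_iX_i$ are pairwise at least $(32m^3R^2)^{-m}$ apart.*

*It does not fail if, for some orthonormal basis $(w_j)$, each $w_jw_j^*$ is a real combination of the $X_i$ whose coefficients have $\ell^1$ norm at most $R$.*

### 4.2 Reduction to scalar integrals

**Theorem 4.4.** *In time $\mathrm{poly}(L,p)$ one can compute a rational partition of $[0,1]$, and on each piece matrices $G(t)$ and $D(t)$ of rational functions over $\mathbb Q(i)$, with the following properties. The matrix $D$ is diagonal and has no pole on its piece, $|G^{\pm1}|\le2^{\mathrm{poly}(L,p)}$, and*

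$$\tilde M=(\dot G+GD)G^{-1}\quad\text{satisfies}\quad\|\tilde M-M\|_{L^1(0,1)}\le2^{-p}.$$

*Proof.* Let $N\ge2$ be an integer. Call a quantity *moderate* if it is at most $N^{\mathrm{poly}(L)}$, with a polynomial that does not depend on $N$. Call it *negligible* if it is at most $2^{-N}$ times a moderate quantity. A suitable $N=\mathrm{poly}(L,p)$ makes every negligible quantity below as small as required.

*Step 1: a test for one interval.* Let $[t_0,t_0+h]$ be a dyadic interval with $1/(2q\Lambda)\le h\le1/(2000q)$. Put $r=128qh$, and fix $\theta\in\Theta$. Choose $K=O(q\log\Lambda)$ with $(1+\alpha/8)^{K-1}\ge\Lambda$. Let $\chi:[0,K+1]\to\mathbb C$ be the polygonal path with

$$\chi(0)=t_-,\qquad \chi(k)=t_-+r\theta(1+\alpha/8)^{k-K}\quad(1\le k\le K),\qquad\chi(K+1)=t_0+h.$$

Its last segment is the given interval.

Let $\mathcal V$ be the real vector space of continuous functions $E:[0,K+1]\to\mathbb C^{m\times m}$ that are polynomials of degree at most $N$ on each unit interval and have $E(0)$ Hermitian. Using Frobenius norms, define

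$$\mathcal Q(E)=|E(0)|^2+\int|E|^2+4^N\int\big|\dot E-\dot\chi\,[M(\chi),E]\big|^2.$$

This is a rational positive definite quadratic form. Compute a $\mathcal Q$-orthogonal rational basis $(X_i)$ of $\mathcal V$ with $\frac14\le\mathcal Q(X_i)\le1$. Apply Lemma 4.3 to the matrices $X_i(0)$, with the moderate bound $R$ found in Step 2. The interval *passes* if the procedure succeeds for some $\theta$.

*Step 2: few intervals fail.* Suppose that (5) holds. Then $\varrho\ge h$, so the invariants $E_j$ of Corollary 4.2 are moderate on $\mathcal R$. If instead $h\le1/(q\Lambda)$, then $\mathcal R$ has diameter $O(1/\Lambda)$, and Gronwall's inequality gives the same conclusion for any orthonormal basis.

For $1\le k\le K$, the disc with center $\chi(k)$ and radius $4|\chi(k+1)-\chi(k)|$ lies in $\mathcal R$. For $k=0$ its radius is at most $1/\Lambda$, so Gronwall's inequality applies there. Hence $E_j$ is moderate on all these discs.

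On each unit interval, truncate the Taylor series of $E_j\circ\chi$ at degree $N$, and add an affine term to restore the endpoint values. By Cauchy's estimates the $C^1$ error is negligible. The result $\hat E_j$ lies in $\mathcal V$, satisfies $\hat E_j(0)=w_jw_j^*$, and has moderate $\mathcal Q(\hat E_j)$. Its coordinates in the basis $(X_i)$ have $\ell^1$ norm at most $2(\mathcal Q(\hat E_j)\dim\mathcal V)^{1/2}$. Take $R$ to be the resulting a priori moderate bound. Then the interval passes.

Start from the coarsest uniform dyadic partition with $h\le1/(2000q)$, and bisect every interval that fails. At each level only $\mathrm{poly}(L)$ intervals violate (5), because $\mathcal Z$ has $\mathrm{poly}(L)$ points. There are $O(\log\Lambda)$ levels, so $\mathrm{poly}(L)$ intervals are tested in all.

*Step 3: approximate projections.* On an interval that passes, put $E=\sum x_iX_i$. Then $\mathcal Q(E)\le1$, so the residual $\dot E-\dot\chi[M,E]$ is negligible in $L^1$. On each unit interval, $\sup|E|\le\int|E|+\int|\dot E|$, which is moderate.

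The commutator contributes nothing to the derivative of $\operatorname{tr}E^k$. Hence these traces, for $k\le m$, vary negligibly along the path. By Newton's identities, so does the characteristic polynomial. The eigenvalue gaps of $E(0)$ have moderate reciprocals. By Rouché's theorem, the eigenvalues of $E$ therefore vary negligibly as well.

Let $\lambda_j$ be rational numbers within $2^{-N}$ of the eigenvalues of $E(0)$. Regard $E$ on the last segment as a polynomial in $t$, and put

$$\Pi_j(t)=\prod_{k\ne j}\frac{E(t)-\lambda_kI}{\lambda_j-\lambda_k}.$$

With the exact eigenvalues of $E(t)$, this formula gives its rank-one spectral projections. So $\Pi_j$ is moderate and differs negligibly from such a projection. By the product rule, $\dot\Pi_j-[M,\Pi_j]$ is negligible in $L^1$.

*Step 4: the change of variables.* Since $\operatorname{tr}\Pi_j$ is nearly one, at each time some diagonal entry of $\Pi_j$ has real part at least $3/(4m)$. Consider the nonconstant polynomials among $\operatorname{Re}(\Pi_j)_{kk}-1/(2m)$. Enclose their real zeros in rational intervals on which each of them varies by at most $1/(4m)$, and cut at the endpoints. This gives polynomially many pieces. On each piece, and for each $j$, we obtain an index $k=k_j$ such that $a_j=(\Pi_j)_{kk}$ satisfies $|a_j|\ge1/(4m)$ throughout.

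Define

$$g_j=\Pi_je_k/a_j,\qquad\mu_j=e_k'Mg_j,\qquad G=[g_1,\dots,g_m],\qquad D=\operatorname{diag}(\mu_j).$$

Differentiation gives

$$\dot g_j+\mu_jg_j-Mg_j=a_j^{-1}(I-g_je_k')\big(\dot\Pi_j-[M,\Pi_j]-\Pi_jM\big)e_k.$$

The entries of $(I-g_je_k')\Pi_j$ are $2\times2$ minors of $\Pi_j$ divided by $a_j$, so they are negligible. Hence $\dot G+GD-MG$ is negligible in $L^1$.

The matrix with rows $e_{k_j}'\Pi_j$ is moderate, and its product with $G$ is $I$ up to a negligible error. Thus $G^{-1}$ is moderate. Summing over the pieces shows that $\|\tilde M-M\|_{L^1}$ is negligible. ∎

### 4.3 Boundary values and the determinant

**Theorem 4.5.** *Let $B_0,B_1,\beta$ have entries in $\mathbb Q(i)$, and suppose that (3) is $\kappa$-stable for a given $\kappa$. Put $\Delta=\det(B_0+B_1\Phi(1,0))$. Then $z(0)$, $z(1)$ and $\log|\Delta|$ can be computed within $2^{-p}$ in time polynomial in the length of the data, $p$ and $\log\kappa$.*

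*Proof.* We first bound the effect of changing $M$. The first variation of $\log\Delta$ is $\int_0^1\operatorname{tr}(\Gamma(t)\,\delta M(t))\,dt$, where

$$\Gamma(t)=\Phi(t,0)\big(B_0+B_1\Phi(1,0)\big)^{-1}B_1\Phi(1,t).$$

The solution with zero boundary data and a single jump $y$ at $t$ has left limit $-\Gamma(t)y$ there. So (4) gives $|\Gamma|\le\kappa$, and

$$|\delta\log\Delta|\le m\kappa\|\delta M\|_{L^1}. \tag{7}$$

Suppose $\|\tilde M-M\|_{L^1}=\eta\le1/(2\kappa)$. By (4), every system on the segment from $M$ to $\tilde M$ is $2\kappa$-stable. The solution changes by at most $2\kappa^2|\beta|\eta$, and $\log|\Delta|$ by at most $2m\kappa\eta$. We may therefore replace $M$ by the matrix $\tilde M$ of Theorem 4.4.

Let the pieces be $[t_{i-1},t_i]$ for $1\le i\le\ell$, and let $\omega_{ij}$ be the integral of $\mu_j$ over the $i$-th piece. These integrals can be computed to any absolute accuracy in polynomial time. Indeed, $|a_j|\ge1/(4m)$ keeps the poles at distance at least $2^{-\mathrm{poly}}$ from the piece. Bisect until each subinterval is shorter than a tenth of its distance to the poles. This gives polynomially many subintervals, on which the Taylor series converge geometrically.

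Put $\omega_{ij}^+=\max(\operatorname{Re}\omega_{ij},0)$. On the $i$-th piece, a fundamental matrix for $\tilde M$ is

$$Y_i(t)=G(t)\operatorname{diag}_j\exp\Big(\int_{t_{i-1}}^t\mu_j-\omega_{ij}^+\Big).$$

Each exponential has modulus at most one at both endpoints, and exactly one at one of them. With $z=Y_ic_i$ on the $i$-th piece, (3) becomes

$$Y_{i+1}(t_i)c_{i+1}-Y_i(t_i)c_i=0\quad(i<\ell),\qquad B_0Y_1(0)c_1+B_1Y_\ell(1)c_\ell=\beta. \tag{8}$$

Let $\mathcal M$ be the matrix of this system. Its entries are at most $2^{\mathrm{poly}}$ and can be computed to any absolute accuracy in polynomial time.

For any vector $c$, the vector $\mathcal Mc$ lists the jumps and the boundary data of the corresponding function $z$. Every component of $c$ is at most $\|G^{-1}\|_\infty\|z\|_\infty$. So stability gives $|\mathcal M^{-1}|\le2^{\mathrm{poly}}$. Polynomial precision therefore suffices to solve (8) and to evaluate $\log|\det\mathcal M|$.

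Finally, block elimination in the unknowns $Y_i(t_{i-1})c_i$ gives

$$\log|\Delta|=\log|\det\mathcal M|-\sum_i\log|\det G(t_{i-1}+0)|+\sum_{i,j}\omega_{ij}^+ .\qquad∎$$

## 5 Solving the DRE

*Proof of Theorem 2.3.* Each hypothesis says that the corresponding self-adjoint operator has no spectrum in $[-\varepsilon,\varepsilon]$. Apply Lemma 3.3(ii) and Theorem 4.5, with coordinate vectors as boundary data. In case (a), the data $v(0)=P_0u(0)$, $u(T)=x$ give $v(T)=P^0(T)x$. In case (b), the boundary values of $v$ give the kernel by its definition. ∎

*Proof of Theorem 3.1.* Rescale time, add a multiple of $I$ to $H$, and shrink $[a,b]$ if necessary. We may then assume $T=1$ and $[a,b]=[-\varepsilon,\varepsilon]$ with $\varepsilon\le1$. Fix $\Lambda\ge\max(1,\|H\|_\infty)$ of polynomial bit length, and write $f=f_1$.

*Step 1: leaving the real axis.* The entire function $f$ has exponential type, is real on $\mathbb R$, and has only real zeros $\lambda_k$. Hadamard's factorization gives

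$$-\operatorname{Im}\partial_\lambda F_1(x+iy)=\sum_k\frac{y}{(x-\lambda_k)^2+y^2}\qquad(y>0). \tag{9}$$

Hence $\psi(x,y)=-\pi^{-1}\operatorname{Im}F_1(x+iy)$ is nondecreasing in $x$.

For the first boundary operator of Lemma 3.3 we have $\Delta=\pm f$. By that lemma and (7), for $|\lambda|\le2$,

$$|\partial_\lambda F_1(\lambda)|\le2^{\mathrm{poly}}\big(1+1/\operatorname{dist}(\lambda,\{\lambda_k\})\big). \tag{10}$$

At $\lambda=i$, formulas (9) and (10) show that $f$ has at most $2^{\mathrm{poly}}$ zeros in $[-1,1]$. So there are points $x_-\in(-\varepsilon,0)$ and $x_+\in(0,\varepsilon)$ at distance at least $2^{-\mathrm{poly}}$ from all zeros. We do not need to find them.

Apply (10) on the vertical segments above $x_\pm$. For an a priori number $\eta=2^{-\mathrm{poly}}$, we get $|\psi(x_\pm,\eta)-\nu_1(x_\pm)|\le1/6$. By monotonicity,

$$\nu_1(-\varepsilon)-\tfrac16\le\psi(0,\eta)\le\nu_1(\varepsilon)+\tfrac16.$$

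It is enough to compute $\psi(0,\eta)$ within $1/6$ and round to the nearest integer.

*Step 2: recovering arguments from absolute values.* Replace $H$ by $sH$. On the convex domain $\operatorname{Im}\lambda>\Lambda|\operatorname{Im}s|$, the argument for Lemma 3.3(i) shows that $\det U(t)\ne0$ for every $t$. So $F_1$ extends to a holomorphic function $F(s,\lambda)$ there, normalized as before at $t=0$.

For $s=0$ we have $U(t)=\cos(\lambda t)I-\sin(\lambda t)P_0$. If $p_j$ are the eigenvalues of $P_0$, then

$$\operatorname{Im}F(0,iy)=-\sum_j\arctan(p_j\tanh y). \tag{11}$$

Put $y_j=(9/8)^j\eta$, and let $\ell$ be the first index with $y_\ell\ge8\Lambda$. Then $\ell$ is polynomially bounded. Join the points

$$(0,iy_\ell),\ (1,iy_\ell),\ (1,iy_{\ell-1}),\ \dots,\ (1,iy_0) \tag{12}$$

by segments, each parametrized affinely by $\zeta\in[0,1]$. For complex $|\zeta|\le4$, each parametrization satisfies $\operatorname{Im}\lambda-\Lambda|\operatorname{Im}s|\ge\eta/2$.

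Let $\phi(\zeta)$ be $F$ along one such disc. Lemma 3.3 gives $2^{\mathrm{poly}}$-stability on the disc. So Theorem 4.5 evaluates $\operatorname{Re}\phi$ at points of $\mathbb Q(i)$ in polynomial time, and (7) gives $|\partial_\zeta\phi|\le2^{\mathrm{poly}}$. The Schwarz formula reads

$$\phi(1)-\phi(0)=\frac1\pi\int_0^{2\pi}\frac{\operatorname{Re}\phi(2e^{i\vartheta})-\operatorname{Re}\phi(0)}{2e^{i\vartheta}-1}\,d\vartheta. \tag{13}$$

The integrand extends analytically to a strip of fixed width, where it is at most $2^{\mathrm{poly}}$. The trapezoidal rule with polynomially many nodes therefore has error at most $1/(20(\ell+1))$. The derivative bound lets us replace the points $2e^{i\vartheta}$ by rational approximations of polynomial length.

Adding the imaginary parts of the increments (13) to (11) gives $\psi(0,\eta)$ within $1/6$. ∎

*Proof of Theorem 2.1.* Part (b) is Theorem 3.1 together with Lemma 3.2.

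For (a), apply (b) with $a=\varepsilon/2$ and $b=\varepsilon$. A positive output shows that $R_\varepsilon$ escapes. Otherwise $P^a$ exists on $[0,T]$. As long as $P^0$ exists, $X=P^a-P^0$ satisfies

$$\dot X=\hat A'X+X\hat A+a\big(I+(P^a)^2\big),\qquad\hat A=A+\tfrac12\Sigma(P^a+P^0),\qquad X(0)=0.$$

Hence $P^0\preceq P^a$. Since $\Sigma\succeq0$, the matrix $P^0$ is also bounded below by the solution of the linear equation obtained by deleting $P\Sigma P$ from (1). So $P^0$ cannot blow up.

For (c), bisect on the horizon $t\in[0,T]$, applying (b) at each step. An output below $j$ proves $\tau_j(a)\ge t$. An output of at least $j$ proves $\tau_j(b)\le t$. Stop when the bracket is shorter than $\varepsilon$, and return any point of it. ∎

### 5.1 Algorithm

In summary, the index is computed as follows.

1. Normalize the data, choose $\eta$, and form the chain (12).
2. At each point needed in (13), diagonalize the complex Hamiltonian system piece by piece, as in Theorem 4.4.
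3. Obtain $\log|\det U|$ at that point from the matrix of (8).
4. Add the imaginary parts of the increments (13) to (11), divide by $-\pi$, and round.

### 5.2 Gains and eigenvalues

In the next two results, the tolerance becomes an ordinary error bound.

**Corollary 5.1.** *Consider $\dot x=Ax+Bw$, $y=Dx$, $x(0)=0$ on $[0,T]$, with rational polynomial data. Suppose we are given $K$ such that the transition matrix of $A$ has norm at most $K$ in forward time. Then the $L^2$ gain $g$ from $w$ to $y$ can be computed within $2^{-p}$ in time polynomial in the length of the data, $p$ and $\log K$.*

*Proof.* By the finite-horizon bounded real lemma [8], $g<\gamma$ if and only if (1) has no escape for the time-reversed data $A$, $C=D'D$, $\Sigma=\gamma^{-2}BB'$, with $P_0=0$.

In the same way, $R_\varepsilon$ has no escape if and only if the system with input matrix $[B/\gamma,\ \sqrt\varepsilon I]$ and output matrix $[D',\ \sqrt\varepsilon I]'$ has gain below one. For $\varepsilon\le1$, that gain is at most

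$$g/\gamma+\sqrt\varepsilon\,TK\big(\|B\|_\infty/\gamma+\|D\|_\infty+1\big).$$

So Theorem 2.1(a), with $\varepsilon=2^{-\mathrm{poly}}$, certifies either $g<\gamma$ or $g\ge\gamma-2^{-p-1}$. Bisect, starting from $0\le g\le TK\|B\|_\infty\|D\|_\infty$. ∎

**Corollary 5.2.** *Let $Q(t)$ be a symmetric matrix of rational polynomials. The $j$-th eigenvalue of $-\ddot u+Qu$ on $[0,1]$, with $\dot u(0)=0$ and $u(1)=0$, can be computed within $2^{-p}$ in time polynomial in the length of $Q$, $p$ and $\log j$.*

*Proof.* For a trial value $\mu$, take $A=0$, $\Sigma=I$, $C=\mu I-Q$ and $P_0=0$. Let $|\lambda|<1$. By the Morse index theorem, $\mathcal N_1(\lambda)$ is the number of nonpositive eigenvalues of

$$-d^2/dt^2-(1+\lambda)(\mu+\lambda-Q)$$

with the stated boundary conditions. This operator differs from $-d^2/dt^2+Q-\mu$ by at most $|\lambda|(|\mu|+\|Q\|_\infty+2)$ in norm.

So Theorem 2.1(b), with $-a=b=2^{-\mathrm{poly}}$, certifies either that the $j$-th eigenvalue is at most $\mu+2^{-p-1}$ or that it is at least $\mu-2^{-p-1}$. Its absolute value is at most $\|Q\|_\infty+\pi^2j^2$, so bisection finishes the proof. ∎

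## 6 Extension to games

For indefinite $\Sigma$, the contributions of different escapes to the index can cancel. The index at time $T$ then no longer decides existence, but the index at a well-chosen intermediate time is a certificate of escape. The hardness proof encodes an optimization problem in a rotation of a torus, as Bell, Delvenne, Jungers and Blondel [4] did for the continuous Skolem–Pisot problem.

*Proof of Theorem 2.2. Membership in NP.* The certificate is a rational time $t\in(0,T]$. The verifier uses Theorem 3.1 to compute integers

$$k_-\in[\nu_t(-\varepsilon),\nu_t(-\varepsilon/2)],\qquad k_+\in[\nu_t(\varepsilon/2),\nu_t(\varepsilon)],$$

and accepts if $k_-<k_+$. For a no-instance, $\nu_t$ is constant on $[-\varepsilon,\varepsilon]$, so every certificate is rejected.

For a yes-instance, let $t_*$ be an escape time of $R_0$, and let $0\ne z\in\ker\mathcal D_{t_*}$. Since $U(0)=I$, Gronwall's inequality gives $t_*\ge2^{-\mathrm{poly}}$. For $t\in[t_*,T]$, put $c=t_*/t$ and $\tilde z(s)=z(cs)$. Then $\tilde z$ lies in the domain of $\mathcal D_t$, and

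$$\mathcal D_t\tilde z=\big(cH(cs)-H(s)\big)\tilde z.$$

Some rational $t$ of polynomial length makes the matrix in parentheses smaller than $\varepsilon/2$ in norm. Then $\mathcal D_t$ has an eigenvalue in $(-\varepsilon/2,\varepsilon/2)$, and the verifier accepts.

*Hardness.* We reduce from MAX-CUT. Given a graph on $k$ vertices and an integer $b\ge1$, the question is whether some cut has at least $b$ edges. Put

$$\omega=10k^2,\qquad\Omega=\bigoplus_{j=1}^k\omega^j\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad y=(1,0,\dots,1,0)'\in\mathbb R^{2k}.$$

Define $Q\succ0$ by $\xi'Q\xi=|\xi|^2+\sum_{\text{edges }ij}(\xi_{2i-1}-\xi_{2j-1})^2$. Put $c=k+4b-2$. Take $T=1$, $C=0$ and

$$A=\begin{bmatrix}0&0\\0&-\Omega\end{bmatrix},\qquad\Sigma=\begin{bmatrix}0&(\Omega y)'\\\Omega y&0\end{bmatrix},\qquad P_0=\begin{bmatrix}c&y'\\y&Q^{-1}\end{bmatrix}^{-1}.$$

The matrix $\Sigma$ has rank two, with one positive and one negative eigenvalue.

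The inverse $W=(P^0)^{-1}$ satisfies $\dot W=-AW-WA'-\Sigma$. Hence

$$W(t)=\begin{bmatrix}c&y'\\y&e^{\Omega t}Q^{-1}e^{-\Omega t}\end{bmatrix}.$$

The lower right block is positive definite, and its Schur complement is

$$S(t)=4b-2-\sum_{\text{edges }ij}\big(\cos(\omega^it)-\cos(\omega^jt)\big)^2.$$

In particular $S(0)>0$, so $P_0\succ0$.

Suppose a cut with at least $b$ edges is described by $a_j\in\{0,1\}$. Take $t=\pi\sum_ja_j\omega^{-j}$, which lies in $[0,1]$. Since $\omega$ is even, $\omega^jt$ is within $\pi/(\omega-1)$ of $\pi a_j$ modulo $2\pi$. Therefore

$$S(t)\le-2+\frac{k^2}{2}\cdot\frac{8\pi}{\omega-1}<0.$$

So $W$ becomes singular, and $P^0$ escapes.

Suppose instead that every cut has at most $b-1$ edges. By convexity, the maximum of $\sum_{\text{edges}}(x_i-x_j)^2$ on $[-1,1]^k$ is four times the maximum cut. Thus $S\ge2$, so $W\succ0$ and $\det W\ge2/\det Q$. Since $|W|\le w:=c+k+1$, the least eigenvalue of $W$ is at least $w_0=2/(w^{2k}\det Q)$.

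For $R_\lambda$, the equation for the inverse acquires the additional term $-\lambda(I+W^2)$. The flow of its linear part is isometric. So the perturbed inverse differs from $W$ by at most $|\lambda|(1+(w+1)^2)$, as long as the difference is at most one. Take

$$\varepsilon=\frac{w_0}{2(1+(w+1)^2)},$$

which has polynomial length. For $|\lambda|\le\varepsilon$, the perturbed inverse exists and stays positive definite on $[0,1]$. This is a no-instance. ∎

**Remark 6.1.** The reduction uses exponentially large frequencies, or equivalently an exponentially long horizon. Theorem 2.1 covers this same regime for control problems.

## 7 Conclusion

For DREs with rational polynomial coefficients, deciding finite escape up to a tolerance takes polynomial time when $\Sigma$ is semidefinite, and is NP-complete when $\Sigma$ may be indefinite. In the semidefinite case, escapes can also be counted and located up to the tolerance. For any sign of $\Sigma$, the continued solution and the kernel can be evaluated in polynomial time under the margin conditions of Theorem 2.3.

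The bounds are polynomial in the dimension and the degree, and polylogarithmic in the horizon, the stiffness and the inverse tolerance. The exponents are large, and no claim of practical efficiency is made. The exact decision problem, with zero tolerance, is not settled here.

## A Appendix

### Proof of Lemma 4.1

In this proof, *controlled* means at most $(\Lambda/\varrho)^{\mathrm{poly}(q,d)}$.

*Step 1: a scalar equation.* Let $\mathcal X$ be the fundamental matrix with $\mathcal X(0)=I$. Let $\ell_0(t)$ be the Taylor polynomial of degree $q$ at zero of the row vector

$$\Big(1+\frac{t^q}{q!},\ t,\ \frac{t^2}{2!},\ \dots,\ \frac{t^{q-1}}{(q-1)!}\Big)\mathcal X(t)^{-1}.$$

Put $\ell_{k+1}=\dot\ell_k+\ell_k\mathcal A$. For every solution $y$, the function $u=\ell_0y$ satisfies $u^{(k)}=\ell_ky$. Let $W$ be the matrix with rows $\ell_0,\dots,\ell_{q-1}$. By construction $W(0)=I$ and $\ell_q(0)=\ell_0(0)$.

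Put $b_q=\det W$ and $(b_0,\dots,b_{q-1})=-\ell_q\operatorname{adj}W$. Then $\sum_{k=0}^qb_ku^{(k)}=0$. The polynomial $b(t,\xi)=\sum_kb_k(t)\xi^k$ satisfies $b(0,\xi)=\xi^q-1$, and its degree in $t$ is at most $d_1=q^2(d+1)$.

Since $|\mathcal X^{-1}|\le e$ for $|t|\le1/\Lambda$, the $k$-th Taylor coefficient of $\mathcal X^{-1}$ is at most $e\Lambda^k$. Hence the coefficients of all $\ell_k$ and $b_k$, for $k\le q$, are controlled.

Let $\mathcal Z$ be the zero set of $b_0b_q\operatorname{disc}_\xi b$. This polynomial is nonzero at $t=0$ and has degree at most $2qd_1$, as required.

For $|t-t_0|\le\varrho/2$ and $\zeta\in\mathcal Z$,

$$|1-t/\zeta|\ge\frac{|t-\zeta|}{|t-\zeta|+2}\ge\frac\varrho5.$$

So $|b_0|$ and $|b_q|$ are at least $(\varrho/5)^{d_1}$ on that disc. Consequently $W$, $W^{-1}$, the roots $\rho_k(t)$ of $b(t,\cdot)$, and their reciprocals are controlled there.

*Step 2: the roots vary slowly relative to their size.* On $|t-t_0|<\varrho$ the roots are distinct, nonzero and holomorphic. A nonconstant root takes each value $\xi$ at most $d_1$ times. Otherwise $b(\cdot,\xi)$ would vanish identically, and the root would meet a different, constant root.

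We use the Bloch–Landau theorem: if $g$ is holomorphic on a disc of radius $R$ about $t$, its image contains a disc of radius $R|\dot g(t)|/16$. The image of $\log\rho_k$ contains no disc of radius above $\pi d_1$, because such a disc contains $d_1+1$ points congruent modulo $2\pi i$. Hence

$$|\dot\rho_k/\rho_k|\le32\pi d_1/\varrho\qquad\text{for }|t-t_0|\le\varrho/2.$$

Put $\delta=1/(200q^3)$ and write $\rho_k^0=\rho_k(t_0)$. By (5),

$$|\rho_k(t)-\rho_k^0|\le\delta|\rho_k^0|/q\qquad\text{for }|t-t_0|\le2r. \tag{14}$$

This disc contains $\mathcal R$ for every $\theta\in\Theta$.

*Step 3: interpolation nodes.* The roots may be tightly clustered, so we replace them by weighted Fekete points. Put

$$\sigma(t,\xi)=\prod_k(\xi-\rho_k(t)),\qquad\varphi(\xi)=\prod_k\max\big(|\xi-\rho_k^0|,\ \delta|\rho_k^0|\big).$$

By (14), $|\sigma(t,\xi)|\le(1+1/q)^q\varphi(\xi)\le3\varphi(\xi)$ for $t\in\mathcal R$.

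Let $\mathcal U$ be the union of the closed discs $|\xi-\rho_k^0|\le\delta|\rho_k^0|$. Choose $z_1,\dots,z_q\in\mathcal U$ to maximize

$$\prod_{i<j}|z_i-z_j|\ \prod_j\frac{|z_j|}{\varphi(z_j)}.$$

These points are distinct. With $h_j(\xi)=\prod_{i\ne j}(\xi-z_i)$, the point $z_j$ maximizes $|\xi h_j(\xi)|/\varphi(\xi)$ on $\mathcal U$.

The residues of $h_j/\sigma(t_0,\cdot)$ sum to one, and $\varphi=|\sigma(t_0,\cdot)|$ on $\partial\mathcal U$. Therefore

$$1\le\frac{|z_jh_j(z_j)|}{\varphi(z_j)}\cdot\frac1{2\pi}\int_{\partial\mathcal U}\frac{|d\xi|}{|\xi|}\le2q\delta\,\frac{|z_jh_j(z_j)|}{\varphi(z_j)}.$$

In particular $1/|h_j(z_j)|$ is controlled. Lagrange interpolation now gives, for $t\in\mathcal R$,

$$\sigma(t,\xi)=\prod_i(\xi-z_i)+\sum_jc_j(t)h_j(\xi),\qquad c_j(t)=\frac{\sigma(t,z_j)}{h_j(z_j)},\qquad|c_j(t)|\le6q\delta|z_j|. \tag{15}$$

*Step 4: the direction.* The $q+1$ elements of $\Theta$ have arguments in $[0,\pi/4]$, at least $1/(2q)$ apart. For each $k$, at most one of them puts $\theta\rho_k^0$ at an angle below $1/(4q)$ from the imaginary axis. Choose $\theta$ so that this happens for no $k$.

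Each $z_j$ is within angle $1/(16q)$ of some $\rho_k^0$. So for every unit complex number $\upsilon$ within angle $\alpha$ of $\theta$,

$$|\operatorname{Re}(\upsilon z_j)|\ge|z_j|\sin\frac1{8q}\ge\frac{|z_j|}{16q}, \tag{16}$$

and the sign of $\operatorname{Re}(\upsilon z_j)$ does not depend on $\upsilon$. For $t\in\mathcal R$, the directions of $t-t_-$ and $t_+-t$ are of this kind.

*Step 5: the estimate.* Put $u_j=h_j(d/dt)u$ and $g=\sum_kc_ku_k$. By (15), the scalar equation says that

$$\dot u_j=z_ju_j-g.$$

Integrate along the segment from $t_-$ to $t$ if $\operatorname{Re}(\theta z_j)<0$, and from $t_+$ to $t$ otherwise. Let $\beta_j=|u_j(t_-)|+|u_j(t_+)|$. With maximum norms over $\mathcal R$, inequality (16) gives

$$\|u_j\|\le\beta_j+16q\|g\|/|z_j|. \tag{17}$$

Combining (15) and (17),

$$\|g\|\le6q\delta\sum_j|z_j|\beta_j+96q^3\delta\|g\|.$$

Since $96q^3\delta<1/2$, the last term can be absorbed. Then (17) bounds each $\|u_j\|$ by a controlled multiple of $\sum_k\beta_k$.

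Finally, for $k<q$, interpolation gives

$$u^{(k)}=\sum_j\frac{z_j^k}{h_j(z_j)}\,u_j,$$

and $(u,\dot u,\dots,u^{(q-1)})'=Wy$. So the linear map from $y$ to $(u_j)$ and its inverse are both controlled on $\mathcal R$. This proves the lemma. ∎

### Proof of Lemma 4.3

A *gap* is a difference of consecutive ordered eigenvalues. Put

$$g_k=(32m^3R^2)^{-k},\qquad\eta_k=\frac{g_k}{8mR},\qquad\text{so that}\qquad g_{k+1}=\frac{\eta_k}{4m^2R}.$$

Start with $X=0$. At stage $k=0,\dots,m-2$, the current matrix $X$ has at least $k$ gaps of size at least $g_k$. Compute, within $g_{k+1}/4$, the eigenvalues of the candidates

$$X,\quad X+\eta_kX_1,\quad\dots,\quad X+\eta_kX_b.$$

Select a candidate with $k+1$ computed gaps of size at least $\frac32g_{k+1}$, and fail if there is none. The corresponding true gaps are at least $g_{k+1}$. Since $\sum\eta_k\le1$, a completed run gives the required output.

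It remains to show that, under the stated hypothesis, some candidate has $k+1$ true gaps of size at least $2g_{k+1}$. Suppose that $X$ itself does not. Then $X$ has a cluster of at least two eigenvalues, of width at most $2mg_{k+1}$, separated from the others by at least $g_k$. Let $\Pi$ be its spectral projection.

For a Hermitian matrix $Y$, let $s(Y)$ be the largest minus the smallest eigenvalue of $\Pi Y\Pi$ on the range of $\Pi$. This is a seminorm. Some $w_j$ has $|\Pi w_j|^2\ge2/m$. Since $\Pi w_jw_j^*\Pi$ has rank one, $s(w_jw_j^*)\ge2/m$. Hence $s(X_i)\ge2/(mR)$ for some $i$.

First add to $X$ only the block diagonal part of $\eta_kX_i$, with respect to $\Pi$ and $I-\Pi$. The cluster then has width at least $2\eta_k/(mR)-2mg_{k+1}$. The spectra of the two blocks remain at least $g_k/2$ apart.

An off-diagonal Hermitian perturbation of norm $\eta$ moves the ordered eigenvalues by at most $\eta^2$ divided by the distance between the spectra of the two blocks [15]. So in $X+\eta_kX_i$, the cluster has width at least

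$$\frac{2\eta_k}{mR}-2mg_{k+1}-\frac{4\eta_k^2}{g_k}=\frac{\eta_k}{mR}.$$

One of its internal gaps is therefore at least $\eta_k/(m^2R)=4g_{k+1}$. The $k$ earlier gaps are still at least $g_k-2\eta_k\ge2g_{k+1}$. This gives the required candidate. ∎
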